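# A short proof of the failure bound for one iteration of parallel bit-flipping decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Code-based cryptosystems that use low-density parity-check (LDPC) or moderate-density parity-check (MDPC) codes need failure rates too small to be measured. Santini, Battaglioni, Baldi and Chiaraluce bounded the failure probability of one iteration of parallel bit flipping, for any binary parity-check matrix, bit-dependent thresholds and a uniformly random error of fixed weight. We prove their theorem in full by one short counting argument, with no auxiliary lemma. Instead of evaluating the number of unsatisfied checks separately for correct and erroneous bits, we count the checks that disagree with the true error bit. One estimate then covers both kinds of wrong decision, and no computation modulo 2 is needed.

**Index Terms:** Bit flipping, decoding failure rate, LDPC codes, MDPC codes, threshold decoding.

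## I. Introduction

Gallager's bit-flipping (BF) decoder [2] may correct one error vector and fail on another of the same weight. When the parity-check matrix is a secret key, these failures leak information about it [3]. Their probability must then be kept far below the reach of simulations, which calls for proved bounds.

Tillich [4] obtained a guaranteed correction radius for majority-logic decoding from the largest overlap between two columns of the parity-check matrix. This was refined in [5]. Santini, Battaglioni, Baldi and Chiaraluce then went beyond the guaranteed radius. Their main result [1, Theorem 5] bounds the failure probability of a single BF iteration, for a given matrix and a uniform error of given weight, by counting subsets of column overlaps with a large sum.

Their proof rests on two exact formulas for the number of unsatisfied checks of a bit, one for erroneous bits and one for correct bits. The per-bit bounds in [6, Section 3.2] are derived in the same way. The same two cases appear, as approximations, in the recent work [7].

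We show that neither formula is needed. We regard the checks of a bit as votes, as in Massey's threshold decoding [8], and bound the number of wrong votes. The bound is a covering observation that goes back at least to Kautz and Singleton [9]. It was used for majority-logic decoding in [4, Proposition 1] and, together with a union bound, for group testing with random defectives by Mazumdar [10, Section 3]. These ideas are not ours. Our contribution is to obtain the whole theorem of [1] from a single application of them.

Section II fixes the notation. Section III gives the proof and compares it with the earlier ones. Section IV, on which the proof does not depend, recovers the forms of the bound used in cryptography. Section V concludes.

## II. Notation and definitions

We write $S(\mathbf a)$ for the support of a vector $\mathbf a$, and $\mathcal B_t$ for the set of vectors of weight $t$ in $\mathbb F_2^n$.

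### A. Parity-check matrices

Let $\mathbf H\in\mathbb F_2^{r\times n}$ have columns $\mathbf h_0,\dots,\mathbf h_{n-1}$, of weights $v_0,\dots,v_{n-1}$. Neither sparsity nor regularity is assumed. The rows are called *checks*, and check $l$ *contains* position $i$ if $h_{l,i}=1$. The syndrome of an error vector $\mathbf e$ is $\mathbf s=\mathbf e\mathbf H^\top$. The following two notions come from [1].

**Definition 1.** The *adjacency matrix* $\boldsymbol\Gamma$ has zero diagonal, and for $j\ne i$ its entry $\gamma_{i,j}$ is the number of checks containing both $i$ and $j$. We put $\tilde{\boldsymbol\gamma}^{(i)}=(\gamma_{i,j})_{j\ne i}$.

**Definition 2.** For an integer vector $\mathbf a=(a_j)_{j\in J}$, let
$$
\mathcal N^{\mathbf a}_{m,\alpha}=\Big\{T\subseteq J:\ |T|=m,\ \sum_{j\in T}a_j>\alpha\Big\}.
$$

The entries of $\tilde{\boldsymbol\gamma}^{(i)}$ keep their labels $j\neq i$. They are renumbered in [1], which changes no cardinality.

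### B. Bit flipping decoding

Fix integer thresholds $b_i$ with $1\le b_i\le v_i$. The *counter* $\sigma_i$ is the number of checks $l$ that contain $i$ and have $s_l=1$. One iteration of parallel BF returns the vector $\mathbf e'$ with $e'_i=1$ if and only if $\sigma_i\ge b_i$. Decoding *fails* if $\mathbf e'\ne\mathbf e$. The zero error is always decoded correctly, so we take $t\geq 1$.

## III. Analysis of the decoding failure probability

### A. The bound and its proof

**Theorem 1** ([1, Theorem 5]). *Let $\mathbf H\in\mathbb F_2^{r\times n}$, let $1\le t\le n$, and let $\mathbf e$ be uniform in $\mathcal B_t$. One iteration of parallel BF with thresholds $1\le b_i\le v_i$ fails with probability*
$$
P_f\le\min\left\{1,\ \frac{\sum_{i=0}^{n-1}\Big(\big|\mathcal N^{\tilde{\boldsymbol\gamma}^{(i)}}_{t-1,\,v_i-b_i}\big|+\big|\mathcal N^{\tilde{\boldsymbol\gamma}^{(i)}}_{t,\,b_i-1}\big|\Big)}{\binom nt}\right\}.\tag{1}
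$$

*Proof.* Suppose that decoding fails on $\mathbf e\in\mathcal B_t$. Let $i$ be the first position with $e'_i\ne e_i$, and let $T=S(\mathbf e)\setminus\{i\}$.

Each of the $v_i$ checks containing $i$ casts its syndrome bit as a vote for the value of $e_i$. A check with no position in $T$ votes correctly, and each $j\in T$ lies in $\gamma_{i,j}$ of these checks. Hence **at most $\sum_{j\in T}\gamma_{i,j}$ votes are wrong.**

By the decoding rule, missing an error (where $|T|=t-1$) takes more than $v_i-b_i$ wrong votes, and flipping a correct bit (where $|T|=t$) takes more than $b_i-1$. Therefore
$$
T\in\mathcal N^{\tilde{\boldsymbol\gamma}^{(i)}}_{t-1,\,v_i-b_i}\ \cup\ \mathcal N^{\tilde{\boldsymbol\gamma}^{(i)}}_{t,\,b_i-1}.\tag{2}
$$

The pair $(i,T)$ determines $\mathbf e$, whose support is whichever of $T$ and $T\cup\{i\}$ has size $t$. So, among the $\binom nt$ error vectors, the number that fail is at most the number of pairs satisfying (2), which is the numerator in (1). Also $P_f\le1$. ∎

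### B. Comparison with previous approaches

The proof in [1] is already elementary. It has four stages.

1. It forms a partial parity-check matrix for each position, and writes the counter in terms of the weight of a modulo-2 sum of its columns. There is one formula for $e_i=1$ and another for $e_i=0$ [1, Definition 2, Eqs. (6) and (7)].
2. It applies the triangle inequality to each formula, obtaining a lower bound on one counter and an upper bound on the other.
3. It introduces two error sets per position and bounds their sizes separately [1, Definition 4, Lemma 1].
4. It merges these sets and applies the union bound.

Our last paragraph is the union bound in counting form, so stage 4 remains in substance. Stage 1 disappears. The two opposite estimates of stage 2 become a single one, because the number of wrong votes, unlike the counter, should be small whatever the value of $e_i$. This leaves no need for the separate arguments of stage 3. The value of $e_i$ matters only when we read off which term of (1) counts $T$.

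The derivation in [6] retains the modulo-2 formula and the two cases. The one in [4] avoids that formula, but builds a bipartite graph for each of the two cases, and concerns only the guaranteed radius of majority-logic decoding.

To see that stage 1 is not being used implicitly, note that our proof needs just two facts about the syndrome: a check with no error reads 0, and a check with exactly one error reads 1. Thus (1) still holds if every check with two or more errors reports an arbitrary binary function of $\mathbf e$. For instance, each check may report the OR of its error bits, as in group testing. The formulas of stage 1 are false in that generality. With OR checks, $\mathbf H=[1\ \ 1]$ and $\mathbf e=(1,1)$, they give $\sigma_0=0$, whereas $\sigma_0=1$.

## IV. Application to cryptography

In [1], secret keys are selected by evaluating (1) on structured matrices. The formulas used there also have short derivations.

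### A. Regular and quasi-cyclic codes

The two counts attached to a position can be merged by filling in the diagonal of $\boldsymbol\Gamma$.

**Corollary 1.** *In the setting of Theorem 1, let $\mathbf a^{(i)}$ be the $i$-th row of $\boldsymbol\Gamma$ with its diagonal entry replaced by $2b_i-v_i-1$. Then the $i$-th summand in (1) equals $|\mathcal N^{\mathbf a^{(i)}}_{t,b_i-1}|$, and so*
$$
P_f\le\binom nt^{-1}\sum_{i=0}^{n-1}\big|\mathcal N^{\mathbf a^{(i)}}_{t,\,b_i-1}\big|.\tag{3}
$$

*Proof.* The members of $\mathcal N^{\mathbf a^{(i)}}_{t,b_i-1}$ that avoid $i$ form the second family in (2). The others are the sets $T\cup\{i\}$ with $i\notin T$, $|T|=t-1$ and
$$
\sum_{j\in T}\gamma_{i,j}+2b_i-v_i-1>b_i-1.
$$
This says that $T$ belongs to the first family in (2). ∎

If all columns have the same odd weight $v$ and all thresholds equal $b=(v+1)/2$, the new diagonal is zero. Then (3) is the formula of [1, Appendix B]. If, in addition, all rows have weight $w$ and no two columns share two checks, each row of $\boldsymbol\Gamma$ has $v(w-1)$ ones and is zero elsewhere. This gives [1, Theorem 6]:
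$$
P_f\le\frac{n}{\binom nt}\sum_{k=b}^{t}\binom{v(w-1)}{k}\binom{n-v(w-1)}{t-k}.
$$

Now let $\mathbf H=[\mathbf H_0\ \mathbf H_1]$ consist of two $p\times p$ circulants of weight $v$, and use any common threshold $1\le b\le v$. A simultaneous cyclic shift of the two blocks preserves all overlaps. Hence the summand in (3) is constant on each block, and
$$
P_f\le\frac{p}{\binom{2p}{t}}\Big(\big|\mathcal N^{\mathbf a^{(0)}}_{t,\,b-1}\big|+\big|\mathcal N^{\mathbf a^{(p)}}_{t,\,b-1}\big|\Big).
$$

### B. Evaluating the bound

The counts in (1) can be found by the standard dynamic program for subset sums [11], in place of the nested enumeration of [1, Appendix A]. For a nonnegative integer vector $\mathbf a=(a_j)_{j\in J}$ and integers $m,\alpha\ge0$,
$$
\big|\mathcal N^{\mathbf a}_{m,\alpha}\big|=\binom{|J|}{m}-\sum_{k=0}^{\alpha}\,[x^my^k]\prod_{j\in J}(1+xy^{a_j}),
$$
since the coefficient of $x^my^k$ counts the $m$-subsets with sum $k$. Modulo $x^{m+1}$ and $y^{\alpha+1}$, multiplying by one factor takes at most $m(\alpha+1)$ integer additions. The two products needed for position $i$ in (1) therefore take at most $nt(v_i+1)$ additions in total.

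## V. Conclusion

The single-iteration bound of [1] follows, with its original hypotheses and constants, from the fact that a check can misreport a bit only if it contains an error at some other position. Counting wrong votes makes the exact counter formulas and the lemma on error sets unnecessary. It also shows that the bound remains valid however the checks with several errors behave.
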